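\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\zer}{\operatorname{zer}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\J}{\operatorname{J}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\innp}[1]{\left\langle#1\right\rangle}
\newcommand{\lr}[1]{\left(#1\right)}

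\begin{document}

\title{A Short Proof of the Linear Convergence of\\ Generalized Proximal Point Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of Ouyang's $Q$-linear convergence theorem for inexact generalized proximal point algorithms, with the same hypotheses and the same contraction factor. It treats metrically subregular operators and operators with a Lipschitz continuous inverse together. The case distinctions and multipliers of the earlier proofs are replaced by the evaluation of one affine function at the two ends of an interval. The accompanying $R$-linear results are recovered in a few more lines.
\end{abstract}

\section{Introduction} \label{sec:intro}

In what follows,
\begin{align*}
\text{$\mathcal{H}$ is a real Hilbert space and $A:\mathcal{H}\to 2^{\mathcal{H}}$ is maximally monotone,}
\end{align*}
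and the set $\zer A:=\{x\in\mathcal{H} : 0\in Ax\}$ is assumed to be nonempty. Starting from $x_0\in\mathcal{H}$, the \emph{generalized proximal point algorithm} seeks a zero of $A$ by computing
\begin{align} \label{eq:GPPA}
(\forall k\in\mathbb{N})\quad x_{k+1}=(1-\lambda_k)x_k+\lambda_k\J_{c_kA}x_k+\eta_ke_k,
\end{align}
with parameters $\lambda_k\in[0,2]$, $c_k\in\mathbb{R}_{++}$, $\eta_k\in\mathbb{R}_+$ and errors $e_k\in\mathcal{H}$.

\emph{Our aim is a short and self-contained proof of the main theorem of Ouyang \cite{Ouyang} on the $Q$-linear convergence of \eqref{eq:GPPA}.}

When $A^{-1}$ is Lipschitz continuous at $0$, linear convergence was proved by Rockafellar \cite{Rockafellar} for $\lambda_k\equiv1$ and by Tao and Yuan \cite{TaoYuan} for constant $\lambda_k\in\left]0,2\right[$. Gu and Yang \cite{GuYang} found the optimal contraction factor of the exact method in $\mathbb{R}^n$. Ouyang \cite{Ouyang} carried this factor over to Hilbert spaces, variable relaxation, inexact steps, and metrically subregular operators. The factor is the maximum of two expressions. Both \cite{GuYang} and \cite{Ouyang} determine which expression is the larger and then argue separately in each parameter range, using specially chosen multipliers. We observe that the two expressions come from the two extreme values of a single inner product, and that the inequality to be proved is affine in this inner product. There is then no need to know which expression is the larger.

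The contents of this work are the following.
\begin{itemize}
\item[\textbf{R1:}] Lemma~\ref{lem:key} gives the optimal factor for all $\lambda\in\left]0,2\right[$ at once, by expanding two squares.
\item[\textbf{R2:}] Theorem~\ref{thm:main} is the main theorem, and comprises \cite[Theorems~5.6 and 5.9]{Ouyang} in full. Its proof includes a step that is needed when $A$ has more than one zero and that is missing in \cite{Ouyang}.
\item[\textbf{R3:}] Propositions~\ref{prop:summable} and \ref{prop:Rlinear}, which are not used for the main theorem, recover the other principal results of \cite{Ouyang}. One of these requires a correction; see Remark~\ref{rem:correction}.
\end{itemize}

Section~\ref{sec:prelim} recalls the standard material that we use. Section~\ref{sec:factor} treats a single step of the algorithm, and Section~\ref{sec:GPPA} treats the whole sequence. Section~\ref{sec:conclusion} concludes. No result of \cite{GuYang} or \cite{Ouyang} is used in any proof.

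Our notation is that of \cite{BC,Ouyang}. In particular, $\mathbb{N}:=\{0,1,2,\ldots\}$, $\mathbb{R}_+:=\left[0,\infty\right[$, and $\mathbb{R}_{++}:=\left]0,\infty\right[$. We write $B[\bar x;\delta]$ for the closed ball with center $\bar x$ and radius $\delta$, $\dist(x,C)$ for the distance from $x$ to a set $C$, and $\Pro_C$ for the projector onto a nonempty closed convex set $C$. For $\gamma\in\mathbb{R}_{++}$, the resolvent of $\gamma A$ is $\J_{\gamma A}:=(\Id+\gamma A)^{-1}$.

\section{Preliminaries} \label{sec:prelim}

We quote only the following textbook consequences of maximal monotonicity.

\begin{fact} \label{fact:basic} {\rm\cite[Corollary~23.11, Propositions~23.39 and 20.38]{BC}}
For every $\gamma\in\mathbb{R}_{++}$, the resolvent $\J_{\gamma A}$ is single-valued and defined on all of $\mathcal{H}$. The set $\zer A$ is closed and convex, and the graph of $A$ is closed.
\end{fact}

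The next lemma is also standard.

\begin{lemma} \label{lem:basic}
Let $x\in\mathcal{H}$, $\gamma\in\mathbb{R}_{++}$, and $z\in\zer A$. Put $j:=\J_{\gamma A}x$ and $w:=x-j$. Then $w/\gamma\in Aj$, $\innp{j-z,w}\geq0$, and
\begin{align} \label{eq:descent}
(\forall\lambda\in\mathbb{R}_+)\quad \norm{x-\lambda w-z}^2\leq\norm{x-z}^2-\lambda(2-\lambda)\norm{w}^2.
\end{align}
For $\lambda=1$, this reads
\begin{align} \label{eq:firm}
\norm{j-z}^2+\norm{w}^2\leq\norm{x-z}^2.
\end{align}
\end{lemma}

\begin{proof}
The inclusion is the definition of $j$. Since $0\in Az$, monotonicity gives $\innp{j-z,w}\geq0$, that is, $\innp{x-z,w}\geq\norm{w}^2$. Now expand the left side of \eqref{eq:descent}.
\end{proof}

\begin{definition} \label{def:regularity}
Let $\bar x\in\zer A$ and $\kappa\in\mathbb{R}_{++}$.
\begin{enumerate}
\item \cite[Section~3H]{DR} $A$ is \emph{metrically subregular at $\bar x$ for $0$ with constant $\kappa$} if, for some $\delta>0$,
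\begin{align} \label{eq:subreg}
(\forall x\in B[\bar x;\delta])\quad \dist(x,\zer A)\leq\kappa\dist(0,Ax).
\end{align}
\item \cite[Page~885]{Rockafellar} $A^{-1}$ is \emph{Lipschitz continuous at $0$ with modulus $\kappa$} if $\zer A=\{\bar x\}$ and, for some $\tau>0$, we have $\norm{x-\bar x}\leq\kappa\norm{u}$ whenever $u\in Ax$ and $\norm{u}\leq\tau$.
\end{enumerate}
\end{definition}

\section{The Contraction Factor} \label{sec:factor}

For $\lambda\in\left]0,2\right[$ and $t\in\mathbb{R}_+$, the factor of \cite{GuYang,Ouyang} is
\begin{align} \label{eq:rho}
\rho(\lambda,t):=\max\left\{\lr{1-\frac{\lambda}{t+1}}^2,\ 1-\frac{\lambda(2-\lambda)}{1+t^2}\right\}^{\frac12}
=\max\left\{\frac{(t+1-\lambda)^2}{(t+1)^2},\ \frac{t^2+(1-\lambda)^2}{t^2+1}\right\}^{\frac12}.
\end{align}
The function $\rho$ is continuous. The second form shows that $\rho(\lambda,t)<1$, because $|1-\lambda|<1$, and that $\rho(\lambda,t)>0$ when $t>0$.

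The following lemma is the heart of the proof.

\begin{lemma} \label{lem:key}
Let $\lambda\in\left]0,2\right[$ and $t\in\mathbb{R}_+$, and let $v,w\in\mathcal{H}$ satisfy $\innp{v,w}\geq0$ and $\norm{v}\leq t\norm{w}$. Then
\begin{align*}
\norm{v+(1-\lambda)w}\leq\rho(\lambda,t)\norm{v+w}.
\end{align*}
\end{lemma}

\begin{proof}
Since $w=0$ forces $v=0$, we may scale so that $\norm{w}=1$. Then $s:=\innp{v,w}\in[0,t]$ by the Cauchy--Schwarz inequality. Write $\rho:=\rho(\lambda,t)$. Expanding both squares and using $(1-\rho^2)\norm{v}^2\leq(1-\rho^2)t^2$, we get
\begin{align*}
\norm{v+(1-\lambda)w}^2-\rho^2\norm{v+w}^2\leq\lr{t^2+2(1-\lambda)s+(1-\lambda)^2}-\rho^2\lr{t^2+2s+1}.
\end{align*}
The right side is affine in $s$. By the second form of \eqref{eq:rho}, it is nonpositive at $s=t$ and at $s=0$. Hence it is nonpositive on $[0,t]$.
\end{proof}

Relative errors are absorbed by the triangle inequality, as in \cite[Theorem~2]{Rockafellar} and \cite[Lemma~2.4]{Ouyang}.

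\begin{corollary} \label{cor:step}
In the setting of Lemma~\ref{lem:basic}, let $\lambda\in\left]0,2\right[$, $t\in\mathbb{R}_+$, $\theta\in\left[0,1\right[$, and $x^+\in\mathcal{H}$ satisfy $\norm{j-z}\leq t\norm{w}$ and $\norm{x^+-(x-\lambda w)}\leq\theta\norm{x-x^+}$. Then
\begin{align*}
\norm{x^+-z}\leq\frac{\rho(\lambda,t)+\theta}{1-\theta}\norm{x-z}.
\end{align*}
\end{corollary}

\begin{proof}
Put $v:=j-z$, so that $\innp{v,w}\geq0$, $x-z=v+w$, and $x-\lambda w-z=v+(1-\lambda)w$. By Lemma~\ref{lem:key},
\begin{align*}
\norm{x^+-z}\leq\rho(\lambda,t)\norm{x-z}+\theta\lr{\norm{x-z}+\norm{x^+-z}},
\end{align*}
which rearranges to the claim.
\end{proof}

\begin{remark} \label{rem:compare}
We compare Lemma~\ref{lem:key} with its predecessors.
\begin{enumerate}
\item The inequality, and the reduction of a proximal step to its two hypotheses, are due to Gu and Yang \cite[(3.4) and Theorem~3.1]{GuYang}; our contribution is the proof. Theirs is the shortest earlier proof that we know. It compares the two entries of \eqref{eq:rho}, splits according to the sign of $t^2+\lambda-1$, introduces three multipliers, verifies six coefficient identities, and completes a square. The proof in \cite[Fact~2.12, Lemma~2.14, and Theorem~3.10]{Ouyang} keeps the comparison, one multiplier, and the completed square, and it treats three parameter ranges. None of these steps occurs above.
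\item The two endpoints are the known worst cases \cite[Examples~4.1 and 4.2]{GuYang}. With $t=\kappa/\gamma$, the operator $\kappa^{-1}\Id$ realizes $s=t$. The operator $\kappa^{-1}R$, where $R$ rotates $\mathbb{R}^2$ by a right angle, realizes $s=0$; this example goes back to \cite{TaoYuan}. Reading contraction factors from planar configurations is also the theme of \cite{RHY}.
\end{enumerate}
\end{remark}

\section{Generalized Proximal Point Algorithms} \label{sec:GPPA}

From now on, $(x_k)_{k\in\mathbb{N}}$ is generated by \eqref{eq:GPPA}, and
\begin{align*}
j_k:=\J_{c_kA}x_k,\quad w_k:=x_k-j_k,\quad p_k:=\Pro_{\zer A}j_k,\quad q_k:=\Pro_{\zer A}x_k,\quad d_k:=\dist(x_k,\zer A).
\end{align*}
Thus $x_{k+1}=x_k-\lambda_kw_k+\eta_ke_k$.

\subsection{The main theorem}

\begin{theorem} \label{thm:main} {\rm(Ouyang \cite[Theorems~5.6 and 5.9]{Ouyang})}
Let $(\varepsilon_k)_{k\in\mathbb{N}}$ be a sequence in $\mathbb{R}_+$, and assume that
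\begin{equation} \label{eq:standing}
\begin{gathered}
(\forall k\in\mathbb{N})\quad \lambda_k\in\left]0,2\right[\quad\text{and}\quad\norm{e_k}\leq\varepsilon_k\norm{x_k-x_{k+1}},\\
\eta_k\varepsilon_k\to0,\qquad \liminf_{k\to\infty}c_k>0,\qquad 0<\liminf_{k\to\infty}\lambda_k\leq\limsup_{k\to\infty}\lambda_k<2.
\end{gathered}
\end{equation}
Let $\bar x\in\zer A$ and $\kappa\in\mathbb{R}_{++}$, and assume either that
\begin{enumerate}[label={\rm(\alph*)}]
\item $A$ is metrically subregular at $\bar x$ for $0$ with constant $\kappa$, and $j_k\to\bar x$; or that
\item $A^{-1}$ is Lipschitz continuous at $0$ with modulus $\kappa$, and $w_k/c_k\to0$.
\end{enumerate}
Then $\rho_k:=\rho(\lambda_k,\kappa/c_k)\in\left]0,1\right[$ for every $k$, and we have the following.
\begin{enumerate}
\item For all sufficiently large $k$,
\begin{align} \label{eq:main}
\norm{x_{k+1}-p_k}\leq\frac{\rho_k+\eta_k\varepsilon_k}{1-\eta_k\varepsilon_k}\norm{x_k-p_k}.
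\end{align}
\item For some $\mu\in\left]0,1\right[$ and some $K\in\mathbb{N}$,
\begin{align} \label{eq:chain}
(\forall k\geq K)\quad\norm{x_{k+1}-p_k}\leq\mu\norm{x_k-p_k}\leq\mu^{k-K+1}\norm{x_K-p_K}.
\end{align}
\end{enumerate}
If $\zer A=\{\bar x\}$, as is always the case under {\rm(b)}, then $p_k=\bar x$ in \eqref{eq:main} and \eqref{eq:chain}.
\end{theorem}

\begin{proof}
Put $t_k:=\kappa/c_k$ and $\theta_k:=\eta_k\varepsilon_k$. That $\rho_k\in\left]0,1\right[$ was noted after \eqref{eq:rho}.

(i): For large $k$ we have $\theta_k<1$, and also $j_k\in B[\bar x;\delta]$ under (a) and $\norm{w_k/c_k}\leq\tau$ under (b), where $\delta$ and $\tau$ come from Definition~\ref{def:regularity}. Since $w_k/c_k\in Aj_k$, either assumption gives
\begin{align} \label{eq:EB}
\norm{j_k-p_k}\leq t_k\norm{w_k}.
\end{align}
Corollary~\ref{cor:step}, applied to the $k$th step with $(z,t,\theta)=(p_k,t_k,\theta_k)$, is now \eqref{eq:main}.

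(ii): By \eqref{eq:firm} with $z=q_k$, we have $\norm{w_k}\leq d_k$ and $\norm{j_k-p_k}\leq\norm{j_k-q_k}\leq d_k$. So, whenever \eqref{eq:EB} holds,
\begin{align} \label{eq:compare}
\norm{j_k-q_k}\leq d_k\leq\norm{x_k-p_k}\leq\norm{w_k}+\norm{j_k-p_k}\leq\min\left\{(1+t_k)\norm{w_k},\,2d_k\right\}.
\end{align}
Hence, for large $k$, Corollary~\ref{cor:step} also applies with $(z,t,\theta)=(q_k,1+t_k,\theta_k)$, and
\begin{align} \label{eq:dist}
d_{k+1}\leq\norm{x_{k+1}-q_k}\leq\frac{\rho(\lambda_k,1+t_k)+\theta_k}{1-\theta_k}\,d_k.
\end{align}
By \eqref{eq:standing}, the pairs $(\lambda_k,t_k)$ and $(\lambda_k,1+t_k)$ lie in a compact subset of $\left]0,2\right[\times\mathbb{R}_+$, on which the continuous function $\rho$ has maximum less than $1$. As $\theta_k\to0$, there are $\nu\in\left]0,1\right[$ and $N\in\mathbb{N}$ such that, for all $k\geq N$, the estimates above hold and the factors in \eqref{eq:main} and \eqref{eq:dist} are at most $\nu$.

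Fix $\mu\in\left]\nu,1\right[$. The first inequality in \eqref{eq:chain} then holds for all $k\geq N$. By \eqref{eq:compare} and \eqref{eq:dist},
\begin{align*}
0\leq\mu^{-k}\norm{x_k-p_k}\leq2\mu^{-k}\nu^{k-N}d_N\to0,
\end{align*}
so the sequence $\lr{\mu^{-k}\norm{x_k-p_k}}_{k\geq N}$ has a largest term. Taking $K$ to be its index gives the second inequality in \eqref{eq:chain}.
\end{proof}

\begin{remark} \label{rem:gap}
If $\zer A$ is a singleton, then (ii) follows, with any $\mu\in\left]\limsup_k\rho_k,1\right[$, just by iterating (i). The proof of \cite[Theorem~5.6]{Ouyang} passes directly from (i) to (ii) in general. However, \eqref{eq:main} bounds $\norm{x_{k+1}-p_k}$, whereas the next step starts from $\norm{x_{k+1}-p_{k+1}}$. The second use of Corollary~\ref{cor:step} and the choice of $K$ serve only to close this gap. An estimate like \eqref{eq:dist}, with a different factor, appears in \cite[Theorem~3.4]{Ouyang}.
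\end{remark}

\subsection{Summable errors and $R$-linear convergence}

The proof of the main theorem is complete. For the reader's convenience, we now derive the other principal results of \cite{Ouyang}. The arguments are the classical Fej\'er-type ones (cf.\ \cite{EB,Rockafellar} and \cite[Chapter~5]{BC}), applied directly to \eqref{eq:GPPA}. Put $y_k:=x_k-\lambda_kw_k$. For $z\in\zer A$, \eqref{eq:descent} gives $\norm{y_k-z}\leq\norm{x_k-z}$. Together with \eqref{eq:firm}, this yields
\begin{align} \label{eq:fejer}
(\forall m\geq k)\quad\norm{j_m-z}\leq\norm{x_m-z}\leq\norm{x_k-z}+\sum_{i\geq k}\eta_i\norm{e_i}.
\end{align}

\begin{proposition} \label{prop:summable}
Assume \eqref{eq:standing} and $\sum_{k\in\mathbb{N}}\eta_k\norm{e_k}<\infty$.
\begin{enumerate}
\item We have $w_k/c_k\to0$. Hence Theorem~\ref{thm:main} applies if $A^{-1}$ is Lipschitz continuous at $0$.
\item If $\mathcal{H}=\mathbb{R}^n$, then $(x_k)_{k\in\mathbb{N}}$ and $(j_k)_{k\in\mathbb{N}}$ converge to a common point $\bar x\in\zer A$. Hence Theorem~\ref{thm:main} applies if $A$ is metrically subregular at this point for $0$.
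\end{enumerate}
\end{proposition}

\begin{proof}
(i): Fix $z\in\zer A$. By \eqref{eq:fejer}, $M:=\sup_k\norm{x_k-z}$ is finite. The numbers $\norm{x_{k+1}-z}$ and $\norm{y_k-z}$ are at most $M$ and differ by at most $\eta_k\norm{e_k}$. So \eqref{eq:descent} gives
\begin{align*}
\lambda_k(2-\lambda_k)\norm{w_k}^2\leq\norm{x_k-z}^2-\norm{x_{k+1}-z}^2+2M\eta_k\norm{e_k}.
\end{align*}
Summing over $k$ and using \eqref{eq:standing}, we obtain $w_k\to0$ and $w_k/c_k\to0$.

(ii): The bounded sequence $(x_k)_{k\in\mathbb{N}}$ has a subsequence converging to some $\bar x$. Along it, $(j_k,w_k/c_k)\to(\bar x,0)$, so $\bar x\in\zer A$ by Fact~\ref{fact:basic}. Now let $k\to\infty$ along this subsequence in \eqref{eq:fejer} with $z=\bar x$.
\end{proof}

\begin{remark} \label{rem:correction}
Proposition~\ref{prop:summable} contains \cite[Propositions~5.10 and 5.8(ii)]{Ouyang}. It contains \cite[Proposition~5.8(i)]{Ouyang} when the point of subregularity is the limit of the iterates, as the proof given there presumes. For an arbitrary zero, that statement is false. Indeed, on $\mathbb{R}$ let $Ax:=\max\{x,0\}^2$. Then $\zer A=\left]-\infty,0\right]$, and \eqref{eq:subreg} holds trivially with $\bar x=-1$ and $\delta=1$. Take $x_0=1$, $\lambda_k\equiv c_k\equiv1$, and $e_k\equiv0$. Then $x_k=x_{k+1}+x_{k+1}^2$, so $x_k\downarrow0$, $p_k\equiv0$, and $x_{k+1}/x_k\to1$. Thus \eqref{eq:chain} fails.
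\end{remark}

\begin{proposition} \label{prop:Rlinear}
Assume that \eqref{eq:subreg} holds at $\bar x\in\zer A$ and that $\norm{x_0-\bar x}+\sum_{k\in\mathbb{N}}\eta_k\norm{e_k}\leq\delta$. Put
\begin{align*}
r_k:=1-\frac{\lambda_k(2-\lambda_k)}{(1+\kappa/c_k)^2}\in\left]0,1\right],\qquad r:=\sup_{k\in\mathbb{N}}r_k,\qquad \xi_k:=\eta_k\norm{e_k}\lr{2\norm{y_k-q_k}+\eta_k\norm{e_k}}.
\end{align*}
\begin{enumerate}
\item For every $k\in\mathbb{N}$, we have $d_{k+1}^2\leq r_kd_k^2+\xi_k$ and
\begin{align*}
d_{k+1}^2\leq\Big(\prod_{i=0}^kr_i\Big)d_0^2+\sum_{i=0}^k\Big(\prod_{l=i+1}^kr_l\Big)\xi_i\leq r^k\Big(rd_0^2+\sum_{i=0}^k\frac{\xi_i}{r^i}\Big).
\end{align*}
\item Assume that $c:=\inf_kc_k>0$, $\underline{\lambda}:=\inf_k\lambda_k>0$, and $\overline{\lambda}:=\sup_k\lambda_k<2$. Then
\begin{align*}
r\leq1-\frac{\underline{\lambda}(2-\overline{\lambda})}{(1+\kappa/c)^2}<1,
\end{align*}
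so $d_k^2\to0$ $R$-linearly provided that $\sum_k\xi_k/r^k<\infty$. If $\eta_ke_k\equiv0$, then some $\hat x\in\zer A$ satisfies $\norm{x_k-\hat x}\leq2r^{k/2}d_0$ for every $k\in\mathbb{N}$.
\item If $\eta_ke_k\equiv0$ and $\lambda_k\equiv1$, then $d_{k+1}\leq(1+c_k^2/\kappa^2)^{-1/2}d_k$ for every $k\in\mathbb{N}$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:fejer}, every $j_k$ lies in $B[\bar x;\delta]$. So \eqref{eq:EB} and \eqref{eq:compare} hold for every $k$, with $t_k=\kappa/c_k$.

(i): Inserting $\norm{w_k}\geq d_k/(1+t_k)$ in \eqref{eq:descent} with $z=q_k$ gives $\norm{y_k-q_k}^2\leq r_kd_k^2$. Therefore $d_{k+1}^2\leq\lr{\norm{y_k-q_k}+\eta_k\norm{e_k}}^2\leq r_kd_k^2+\xi_k$. The rest follows by induction.

(ii): The bound on $r$ is immediate from its definition. If $\eta_ke_k\equiv0$, then \eqref{eq:fejer} with $z=q_k$ and (i) give
\begin{align*}
(\forall m\geq k)\quad\norm{x_m-x_k}\leq\norm{x_m-q_k}+d_k\leq2d_k\leq2r^{k/2}d_0.
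\end{align*}
So $(x_k)_{k\in\mathbb{N}}$ is Cauchy. Its limit $\hat x$ lies in the closed set $\zer A$ because $d_k\to0$, and letting $m\to\infty$ gives the estimate.

(iii): Here $d_{k+1}=\norm{j_k-p_k}$, so \eqref{eq:EB} and \eqref{eq:firm} give $(1+t_k^{-2})d_{k+1}^2\leq\norm{j_k-q_k}^2+\norm{w_k}^2\leq d_k^2$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:Rlinear} contains \cite[Theorem~5.12 and Proposition~5.1(i)]{Ouyang}. Applied to a tail of an exact sequence converging to $\bar x$, it also gives \cite[Proposition~5.1(ii)]{Ouyang}. The argument for (iii) is Leventhal's \cite[Theorem~3.1]{Leventhal}, and estimates of type (i) go back to \cite[Theorem~3]{LFP} and \cite[Theorem~3.1]{ShenPan}.
\end{remark}

\section{Conclusion and Future Work} \label{sec:conclusion}

Monotonicity bounds the inner product $\innp{j_k-p_k,w_k}$ from below, and either regularity assumption bounds it from above. Checking these two extreme values gives the optimal contraction factor, and the $Q$-linear convergence theorem follows. When $A$ has a unique zero, every $\mu\in\left]\limsup_k\rho_k,1\right[$ is admissible in \eqref{eq:chain}. Theorem~\ref{thm:main} does not assert this for a general set of zeros, and it would be interesting to know whether it holds there as well.

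\end{document}
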